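\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asu}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\mee}{\mathrm{MEE}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nind}{n_{\mathrm{ind}}}
\newcommand{\nopt}{n_{\mathrm{opt}}}

\title{Micro-randomized Trials with Arbitrarily Many Treatment Levels: Finite-Sample Tests and Minimax Sample Size}
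\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Micro-randomized trials (MRTs) often compare many versions of a mobile health treatment. Existing sample size formulas for such comparisons are approximations for a fixed number of treatment levels. They rest on working assumptions, and their test needs at least as many individuals as there are constraints to be tested. We give type I error and power guarantees that hold in finite samples, for any number $K$ of active levels and any number $T$ of decision points, with a second moment bound in place of the working assumptions. For $d$ constraints, effect size $\rho$ and effect heterogeneity $h$, the minimax sample size is of order $(\sqrt d/T+h^2)/\rho^2+1/\rho$ when individuals are randomized independently. We also find its exact constant for balanced trials with many levels. We then show that, for testing equality of the levels, the dependence on $K$ can be removed altogether. Sharing random draws among individuals changes neither any individual's protocol nor the estimand, yet it replaces $d$ by $\min(d,T)$ under arbitrary delayed effects, up to a logarithmic factor free of $K$. No way of sharing draws can improve on this by more than that factor.
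\end{abstract}

\section{Introduction}

Mobile health interventions send prompts to a person's phone or wearable device at moments when support may help. They are commonly evaluated in a micro-randomized trial (MRT), which randomizes every individual anew at each of many decision points \cite{liao}. The primary analysis concerns the causal excursion effect. This is the effect of the current treatment on a proximal outcome, averaged over the histories that the trial protocol generates \cite{boruvka}.

The treatment frequently has more than two levels, and it has a great many when each entry of a message bank is a level. Lin and Qian \cite{lq25} extended the sample size calculation of \cite{liao} to $K$ active levels. Their Theorem 2 states that a Wald test has approximately the nominal type I error if the time pattern of the effect is correctly specified. It also states that their formula gives approximately the desired power under six working assumptions: known parametric forms for the effect and for the mean outcome, homogeneous variance, known availability probabilities, no serial correlation, and exogenous availability. The guarantees for binary outcomes in \cite{cohn} and, most recently, \cite{lq26} are of the same kind. All of them treat the number $d$ of tested constraints as fixed. The Wald statistic does not exist with fewer than $d$ individuals, and $d=KT$ if all levels are tested at $T$ decision points with no assumed time pattern.

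We improve this theorem in two steps. First, for the same trial and the same null hypothesis, we give a test whose type I error and power guarantees hold in finite samples, for all $K$ and $T$. The six working assumptions are replaced by a known bound on the conditional second moment of the outcome. The required sample size grows like $\sqrt d$, and we prove that each of its three terms is necessary. For balanced trials with many levels we obtain the exact constant.

Second, we show that even the factor $\sqrt d$ is a consequence of randomizing individuals independently of each other. We construct a scheme in which each individual is randomized exactly according to the original protocol, so that the excursion effects are unchanged, but different individuals share some of their draws. The sample size needed to test equality of the levels then does not depend on $K$. It is optimal among all such schemes up to a logarithmic factor. The main difficulty is that shared draws make the individuals' histories unrepresentative, and delayed effects turn this into bias. We remove the bias by extrapolation, without any assumption on the delayed effects.

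Several of our tools come from other settings. The first test uses the U-statistic of high-dimensional mean testing \cite{bai,chen}. Blanchard and Fermanian \cite{bf} calibrate it in finite samples for Gaussian or norm-bounded vectors; the scores in an MRT need not be either. Our lower bounds use Ingster's random sign method (see \cite{baraud}) and a contamination argument in the manner of \cite{bs}. Cytrynbaum and S\"avje \cite{cs} couple assignments with fixed marginals to improve estimation in single-period experiments. Other recent work on many treatments in a single period concerns estimation \cite{kramer} or testing by adaptive allocation \cite{imbens,sandoval}; in an MRT, changing the allocation would change the estimand. Polynomial extrapolation in an assignment probability was used for network interference by Cortez, Eichhorn and Yu \cite{cortez}, and we allocate individuals to extrapolation nodes as in \cite{hoel}. The use of groups of geometrically increasing size is Levin's work investment strategy \cite{goldreich}.

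Section \ref{sec:def} sets up the problem. Section \ref{sec:ind} treats independent randomization and Section \ref{sec:cpl} treats coupled randomization. Section \ref{sec:opt} establishes optimality, and Section \ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material.

\section{Definition and Assumptions}\label{sec:def}

\subsection{Notation}

We follow the notation of \cite{lq25}. There are $n$ individuals and $T$ decision points, and $[T]=\{1,\dots,T\}$. At decision point $t$ we observe the context $X_t$, which includes the availability indicator $I_t$, and then the treatment $A_t\in\{0,\dots,K\}$. The history is $H_t=(X_1,A_1,\dots,X_t)$, and the proximal outcome $Y_t$ is a function of $X_{t+1}$. As in Theorem 2 of \cite{lq25}, the protocol specifies randomization probabilities $p_t(k)>0$ that do not depend on the history. For functions $u,v$ on $[T]\times\{0,\dots,K\}$, let
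\[
\langle u,v\rangle=\frac1T\sum_{t=1}^T\sum_{k=0}^Kp_t(k)u(t,k)v(t,k),\qquad \|u\|^2=\langle u,u\rangle .
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\II_d$ for the identity matrix, and $z_\alpha$ for the standard normal $\alpha$-quantile. The desired type I error is $\eta$ and the desired power is $1-b$, with $\eta,b\in(0,1/2)$. Unless stated otherwise, $C$ denotes a constant that depends only on $(\eta,b)$ and may change between occurrences.

\subsection{Randomization schemes and marginal excursion effect}

A \emph{randomization scheme} draws, before the trial, an array $(A^*_{it})_{i\in[n],t\in[T]}$ in which every row has distribution $p_1\otimes\cdots\otimes p_T$. It may use auxiliary random variables, and all draws are known to the analyst. The treatment delivered is $A_t=I_tA_t^*$. The usual MRT is the scheme with independent rows, which we call \emph{independent randomization}.

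A \emph{population} $\cP$ specifies the distribution of $X_1$ and the conditional distribution of each $X_{t+1}$ given $(H_t,A_t)$. The following is assumed throughout.

\begin{asu}\label{asu}
(a) Given the draws of the scheme, the individuals are independent and each evolves according to $\cP$. (b) $E(Y_t^2\mid H_t,A_t)\le1$ for all $t\in[T]$.
\end{asu}

Part (a) follows from SUTVA when the individuals' potential outcomes are i.i.d.\ and independent of the draws. Part (b) is a choice of units once a bound is known, and it holds for binary outcomes. Serial dependence, delayed effects and the availability process are otherwise unrestricted.

Let $m_t(H_t,k)=E(Y_t\mid H_t,A_t=k)$ and $\tau(t)=E(I_t)$. The marginal excursion effect of level $k$ is
\[
\mee_k(t)=E\{m_t(H_t,k)-m_t(H_t,0)\mid I_t=1\},
\]
taken to be zero if $\tau(t)=0$. One individual's trajectory has the same distribution under every scheme, so $\mee_k(t)$ does not depend on the scheme. Define the centered conditional effect and its mean by
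\begin{align*}
\delta(t,k)&=I_t\Big\{m_t(H_t,k)-\sum_{j=0}^Kp_t(j)m_t(H_t,j)\Big\},\\
\theta(t,k)&=E\,\delta(t,k)=\tau(t)\Big\{\mee_k(t)-\sum_{j=0}^Kp_t(j)\mee_j(t)\Big\}.
\end{align*}
Assumption \ref{asu}(b) gives $|\delta(t,k)|\le2$ and $\sum_kp_t(k)\delta(t,k)^2\le1$.

\subsection{Hypothesis, effect size, and heterogeneity}

For a nonzero matrix $L\in\RR^{\nu\times K}$, the null hypothesis of \cite{lq25} is
\[
\cH_0:\ L\,\mee_{1:K}(t)=0\ \text{ for all }t\in[T].
\]
The researcher chooses vectors $f_1,\dots,f_T$ that span $\RR^p$ and describe the time patterns of interest. We do not assume that the true effect follows them. For $v\in\RR^\nu$, put $\ell_k(v)=(L^\top v)_k$ for $k\in[K]$ and $\ell_0(v)=-\sum_{k=1}^K\ell_k(v)$. Let $\cW$ be the span of the functions
\[
u_{j,v}(t,k)=f_{tj}\,\ell_k(v)/p_t(k),\qquad j\in[p],\ v\in\RR^\nu .
\]
Its dimension is $d=p\cdot\mathrm{rank}(L)$, the number of constraints in the Wald test. Every $u\in\cW$ satisfies $\sum_kp_t(k)u(t,k)=0$, and
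\begin{equation}\label{eq:orth}
\langle u_{j,v},\theta\rangle=\frac1T\sum_{t=1}^T\tau(t)f_{tj}\,v^\top L\,\mee_{1:K}(t).
\end{equation}
With $\Pi$ the orthogonal projection onto $\cW$, define the \emph{effect size} and the \emph{heterogeneity} by
\[
\rho(\cP)=\|\Pi\theta\|,\qquad h(\cP)=\big(E\|\delta-\theta\|^2\big)^{1/2}.
\]
Both lie in $[0,1]$. By \eqref{eq:orth}, $\rho(\cP)=0$ under $\cH_0$. If all $\tau(t)$ are positive, then $\rho(\cP)>0$ under every target alternative in Theorem 2(ii) of \cite{lq25}; if also $p=T$, then $\rho(\cP)>0$ whenever $\cH_0$ fails. Under the working assumptions of \cite{lq25}, with constant $p_t$, full availability and outcome variance $\bar\sigma^2$, the Wald test has non-centrality parameter $nT\rho(\cP)^2/\bar\sigma^2$.

For $0<\rho\le1$ and $0\le h\le1$, our target alternative is
\[
\cH_1(\rho,h):\ \rho(\cP)\ge\rho\ \text{ and }\ h(\cP)\le h .
\]
Taking $h=1$ leaves heterogeneity unrestricted. The sample sizes below are expressed through
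\begin{equation}\label{eq:N}
N(x)=\frac{\sqrt x}{T\rho^2}+\frac{h^2}{\rho^2}+\frac1\rho .
\end{equation}

\section{Sample Size Formula under Independent Randomization}\label{sec:ind}

\subsection{Test Statistic and Rejection Region}

Given vectors $Z_1,\dots,Z_n$ with $n\ge2$ and a number $a>0$, let
\[
U=\binom n2^{-1}\sum_{i<j}Z_i^\top Z_j,\qquad V=\binom n2^{-1}\sum_{i<j}(Z_i^\top Z_j)^2,
\]
and consider the rejection region
\begin{equation}\label{eq:reject}
U>\frac{c_\eta}{n}\Big(\sqrt V+a+\frac1n\Big),\qquad c_\eta=3000\,\eta^{-3/2}.
\end{equation}
Let $\phi=(\phi_1,\dots,\phi_d)^\top$ be an orthonormal basis of $\cW$. Under independent randomization we use \eqref{eq:reject} with
\begin{equation}\label{eq:score}
Z_i=\frac1T\sum_{t=1}^TI_{it}Y_{it}\,\phi(t,A_{it}^*),\qquad a=\frac{\sqrt d}{T}.
\end{equation}
No estimated covariance matrix is inverted, so $d$ may be far larger than $n$.

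\subsection{Sample Size Formula that Guarantees Power}

\begin{thm}[Finite-sample type I error control and power guarantee]\label{thm:ind}
Under independent randomization, the test \eqref{eq:reject}--\eqref{eq:score} has the following properties for all $n\ge2$, $K$, $T$, $L$, $(f_t)$ and $(p_t)$.
\begin{itemize}
\item[(i)] Its type I error is at most $\eta$ for every population satisfying $\cH_0$.
\item[(ii)] If $n\ge C\,N(d)$, its power is at least $1-b$ for every population satisfying $\cH_1(\rho,h)$.
\end{itemize}
\end{thm}

The proof is in Supplementary Material \ref{app:ind}. The test uses neither $\rho$, $h$ nor $\tau(t)$, so a wrong guess at the planning stage cannot affect its type I error.

\begin{rmk}[Comparison with the Wald test]
The sandwich matrix in the Wald statistic of \cite{lq25} is a sum of $n$ matrices of rank one. That test therefore requires $n\ge d$, and $d/N(d)\to\infty$ as the number of tested levels grows. When $d$ is fixed, $h^2\le1/T$ and $\rho\le1/T$, the quantity $N(d)$ is of order $1/(T\rho^2)$, as is the formula of \cite{lq25}. If individuals are always available and the history changes the outcome but not the effect, then $h(\cP)=0$, however strong the serial correlation.
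\end{rmk}

\section{Sample Size Formula under Coupled Randomization}\label{sec:cpl}

In this section $L=\II_K$, so that $\cH_0$ is equivalent to $\theta=0$. Remark \ref{rmk:subset} covers equality within a subset of the levels.

\subsection{Randomization Scheme, Test Statistic, and Rejection Region}

When $K$ is very large, independent randomization rarely gives two individuals the same level at the same time, and level effects look like noise. We therefore let a group of individuals copy parts of a shared sequence $A^\circ=(A_1^\circ,\dots,A_T^\circ)$. Comparing those who copy at time $t$ with those who do not estimates the effect of level $A^\circ_t$, but under histories that lean towards $A^\circ$. If each entry is copied with probability $q$, the mean of this comparison is a polynomial in $q$, and its value at $q=0$ is the desired $\theta(t,A^\circ_t)$. We vary $q$ among individuals and extrapolate to zero.

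For an integer $D\ge1$ and $j\in[D]$, let $\vartheta_j=(2j-1)\pi/(2D)$ and
\begin{equation}\label{eq:nodes}
q_j=\frac{1-\cos\vartheta_j}{4},\qquad w_j=\frac{(-1)^{j-1}}{D}\cot\frac{\vartheta_j}2,\qquad \Omega=\sum_{j=1}^D\frac{|w_j|}{\sqrt{q_j(1-q_j)}} .
\end{equation}
Algorithm \ref{alg} gives the scheme and the test. Its draws are mutually independent, apart from the stated dependence of $R_t$ on $J$. There are at most $\log_2n\le D$ side group sizes, so the side groups use at most $n/2$ individuals.

\begin{algorithm}[htbp]
\caption{Coupled randomization and test for an MRT with categorical treatment}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$n\ge4$, $T$, the protocol $(p_t)$, $\eta$, $b$.}
Set $\varepsilon=\min(\eta,b)$ and $D=\lceil\log_2(4nT/\varepsilon)\rceil$. Let $g$ be the smallest power of two with $g\ge8D$\;
Form a \emph{main group} of $\lfloor n/2\rfloor$ individuals. From the others, form $G_m=\lfloor n/(2Dm)\rfloor$ disjoint \emph{side groups} of size $m$ for each power of two $m\in[g,n/(2D)]$. Randomize anyone left over independently\;
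For each group, draw a shared sequence $A^\circ\sim p_1\otimes\cdots\otimes p_T$\;
For each member, draw $J\in[D]$ with $P(J=j)=|w_j|/\{\Omega\sqrt{q_j(1-q_j)}\}$, and then $R_1,\dots,R_T$ i.i.d.\ Bernoulli$(q_J)$. Set $A_t^*=A_t^\circ$ if $R_t=1$, and otherwise draw $A_t^*\sim p_t$ afresh\;
After the trial, compute for each member and each $t$ the score $\xi_t=\sgn(w_J)\,(R_t-q_J)\,I_tY_t/\sqrt{q_J(1-q_J)}$\;
Split each side group into $g$ equal batches, and let $\hat\mu_t$ be the lower median of its $g$ batch means of $\xi_t$\;
\Output{Reject $\cH_0$ if $|\hat\mu_t|>4\sqrt{g/m}$ for some $t$ and some side group, where $m$ is its size. Also reject if \eqref{eq:reject} holds for the main group, with $Z=T^{-1/2}(\xi_1,\dots,\xi_T)^\top$, $a=T^{-1/2}$, and $(\lfloor n/2\rfloor,\eta/2)$ in place of $(n,\eta)$.}
\end{algorithm}

Given $(J,R_1,\dots,R_T)$, an individual's entries $A_t^*$ are independent with distributions $p_t$. Hence Algorithm \ref{alg} defines a randomization scheme in the sense of Section \ref{sec:def}.

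\subsection{Sample Size Formula that Is Free of the Number of Levels}

\begin{thm}[Type I error control and power guarantee for any number of levels]\label{thm:cpl}
Let $L=\II_K$. Algorithm \ref{alg} has the following properties for all $n\ge4$, $K$, $T$, $(f_t)$ and $(p_t)$.
\begin{itemize}
\item[(i)] Its type I error is at most $\eta$ for every population satisfying $\cH_0$.
\item[(ii)] Its power is at least $1-b$ for every population satisfying $\cH_1(\rho,h)$, provided that
\begin{equation}\label{eq:ncpl}
n\ge C\Big\{D^2N(T)+\frac{D^5}{T\rho^2}\Big\}.
\end{equation}
Condition \eqref{eq:ncpl} is met by a sample size of order $N(T)\log^5(2T/\rho)$.
\end{itemize}
\end{thm}

The proof is in Supplementary Material \ref{app:cpl}. Neither $K$ nor any randomization probability appears in \eqref{eq:ncpl}. The algorithm does not use $(f_t)$ either, so we may take $p=T$, and the guarantee then covers every time pattern. The side groups detect large effects of a few levels, and the main group detects small effects of many levels.

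\begin{rmk}[Equality within a subset of levels]\label{rmk:subset}
Suppose the null hypothesis is that the levels in a set $\cK\subset\{0,\dots,K\}$ have equal effects, as in both examples of $L$ in \cite{lq25}. Let $\pi_t=\sum_{k\in\cK}p_t(k)\ge\pi_0>0$. Independently for each individual and time, decide with probability $\pi_t$ that the level lies in $\cK$, and otherwise draw it from $p_t$ conditioned on the complement. Regard these draws as part of $X_t$, treat the second case as unavailability, and run Algorithm \ref{alg} with $p_t'=p_t(\cdot\mid\cK)$. The new problem has $\theta'(t,k)=\pi_t\{\theta(t,k)-\sum_jp'_t(j)\theta(t,j)\}$. In its own norm, $\|\theta'\|^2\ge\pi_0\rho(\cP)^2$, and its squared heterogeneity is at most $h(\cP)^2+\|\theta'\|^2/\pi_0$. Applying Theorem \ref{thm:cpl} at effect size $\|\theta'\|$ gives the same conclusions, with $C$ also depending on $\pi_0$.
\end{rmk}

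\section{Optimality of the Sample Size Formulas}\label{sec:opt}

Let $\nind(\rho,h)$ be the smallest $n$ for which, under independent randomization, some test has type I error at most $\eta$ throughout $\cH_0$ and power at least $1-b$ throughout $\cH_1(\rho,h)$. Let $\nopt(\rho,h)$ be the smallest such $n$ when the randomization scheme may be chosen as well.

Call the design $(p_t,f_t,L)$ \emph{$\kappa$-regular} if $\cW$ contains orthonormal functions $\psi_1,\dots,\psi_r$ with $r\ge d/2$ and $\sum_j|\psi_j(t,k)|\le\kappa\sqrt r$ for all $(t,k)$. Every design is $\kappa$-regular for some $\kappa\ge1$. Call the design \emph{balanced} if $L=\II_K$, $p_t(k)=1/(K+1)$, and $f_t$ indicates which of $p$ periods of equal length contains $t$. This includes the constant pattern ($p=1$) and the unrestricted pattern ($p=T$). Balanced designs are $2$-regular for all $K$, $T$ and $p$. To see this, form $\lfloor(K+1)/2\rfloor$ disjoint pairs of levels, and for each pair and period take the function equal to $\pm\sqrt{p(K+1)/2}$ on the two levels during that period and zero elsewhere.

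\begin{thm}[Minimax sample size]\label{thm:minimax}
Suppose the design is $\kappa$-regular, $0<\rho\le1/\kappa$ and $0\le h\le1$. There is $c>0$, depending only on $(\eta,b,\kappa)$, such that the following hold.
\begin{itemize}
\item[(i)] $c\,N(d)\le\nind(\rho,h)\le C\,N(d)$.
\item[(ii)] $\nopt(\rho,h)\ge c\,N(\min\{d,T\})$. If $L=\II_K$, then also
\[
\nopt(\rho,h)\le C\,N(\min\{d,T\})\log^5(2T/\rho).
\]
\end{itemize}
\end{thm}

With many levels, the constant in part (i) can be found exactly.

\begin{thm}[Exact sample size with many levels]\label{thm:exact}
Restrict both hypotheses to populations with $|Y_t|\le1$. Along any sequence of balanced designs and alternatives with $d/T^2\to\infty$ and $\rho\to0$, and for arbitrary $h\in[0,1]$,
\begin{equation}\label{eq:exact}
\nind(\rho,h)=\{1+o(1)\}\,(z_{1-\eta}+z_{1-b})\frac{\sqrt{2d}}{T\rho^2}.
\end{equation}
\end{thm}

Both theorems are proved in Supplementary Material \ref{app:opt}. As an illustration, take a balanced trial with no assumed time pattern, so that $d=KT$, and let $h=0$. The Wald test needs at least $KT$ individuals. The best test under independent randomization needs on the order of $\sqrt{K/T}/\rho^2+1/\rho$. Coupled randomization needs on the order of $1/(\sqrt T\rho^2)+1/\rho$, up to logarithms in $T/\rho$.

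\section{Discussion}\label{sec:disc}

We determined how the size of an MRT must depend on the number of treatment levels, with guarantees that hold in finite samples under arbitrary dependence within individuals. The dependence is at least linear for the Wald test and is a square root for the best test under independent randomization. For equality hypotheses it disappears under coupled randomization.

The results have limits. Assumption \ref{asu}(b) requires a known bound, which \cite{lq25} does not; some restriction on the tails is unavoidable for finite-sample validity \cite{bs}. The constants in Theorems \ref{thm:ind} and \ref{thm:cpl} are large, so these theorems settle the order of the sample size and are not ready-made calculators. With few levels and credible working assumptions, the approximate formula of \cite{lq25} gives much smaller numbers. Algorithm \ref{alg} is also designed for testing, and it can reduce the precision with which the effect of a particular level is estimated.

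Three questions remain open: whether the logarithmic factor in Theorem \ref{thm:minimax}(ii) is needed, what the exact constant is outside the regime of Theorem \ref{thm:exact}, and how to extend coupling to randomization probabilities that depend on the history.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Technical Details for Section \ref{sec:ind} on Independent Randomization}\label{app:ind}

\subsection{Lemma}

\begin{lem}\label{lem:U}
Let $(M_i,B_i)$, $i\in[n]$, $n\ge2$, be i.i.d.\ copies of a pair of random vectors with $EM=0$, $\|\cov M\|_F\le a$ and $|B|\le1$. The vectors $M$ and $B$ may be dependent. Let $Z_i=M_i+B_i$, $\mu=EB$ and $v=E|B-\mu|^2$.
\begin{itemize}
\item[(i)] If $|\mu|\le1/n$, then \eqref{eq:reject} has probability at most $\eta$.
\item[(ii)] If $|\mu|^2\ge C(a+v+1/n)/n$, then \eqref{eq:reject} has probability at least $1-b$.
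\end{itemize}
\end{lem}

\begin{proof}
Let $\sigma=\|\cov Z\|_F$, $S=E(BB^\top)$ and $s=\|S\|_F$. The Frobenius norm is monotone on positive semidefinite matrices and $\cov Z\preceq2\,\cov M+2\,\cov B$. Hence $\sigma\le2a+2\min(s,v)$. The terms of
\begin{equation}\label{eq:hoeff}
U-|\mu|^2=\frac2n\sum_i\mu^\top(Z_i-\mu)+\binom n2^{-1}\sum_{i<j}(Z_i-\mu)^\top(Z_j-\mu)
\end{equation}
are centered and uncorrelated, so
\begin{equation}\label{eq:sd}
\{E(U-|\mu|^2)^2\}^{1/2}\le2|\mu|\sqrt{\sigma/n}+2\sigma/n .
\end{equation}

\textbf{Step 1: $V$ gives an upper confidence bound for $s$.} Let $c_0=320/\eta$ and suppose $s>c_0(a+1/n)$. We show that $P(\sqrt V<s/4)\le\eta/2$.

Let $V_B$ be the average of $(B_i^\top B_j)^2$ over pairs, so that $EV_B=s^2$. Since $|B|\le1$, we have $E(B^\top SB)^2\le sE(B^\top SB)=s^3$ and $E(B_1^\top B_2)^4\le s^2$. The variance formula for U-statistics gives
\[
\var(V_B)\le4s^3/n+4s^2/n^2\le8s^3/n .
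\]
By Chebyshev's inequality, $P(V_B<s^2/4)\le128/(9ns)\le15/c_0$.

Let $V_e$ be the average of $e_{ij}^2$ over pairs, where
\[
e_{ij}=Z_i^\top Z_j-B_i^\top B_j=M_i^\top M_j+M_i^\top B_j+B_i^\top M_j .
\]
We have $E(M_1^\top M_2)^2\le a^2\le as$ and $E(M_1^\top B_2)^2=\tr(S\,\cov M)\le as$. Thus $EV_e\le9as$, and Markov's inequality gives $P(V_e>s^2/16)\le144/c_0$. Outside these two events, whose total probability is at most $159/c_0\le\eta/2$, we have $\sqrt V\ge\sqrt{V_B}-\sqrt{V_e}\ge s/4$.

Consequently, whatever the value of $s$, with probability at least $1-\eta/2$,
\begin{equation}\label{eq:ucb}
a+s+1/n\le(321/\eta)(\sqrt V+a+1/n).
\end{equation}

\textbf{Step 2: Part (i).} If $|\mu|\le1/n$, then \eqref{eq:sd} gives
\[
(EU^2)^{1/2}\le2/n^2+3\sigma/n\le6(a+s+1/n)/n .
\]
So $U\le6\sqrt{2/\eta}\,(a+s+1/n)/n$ with probability at least $1-\eta/2$. Combine this with \eqref{eq:ucb} and $6\sqrt2\cdot321<3000$.

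\textbf{Step 3: Part (ii).} The hypothesis and $|\mu|\le1$ imply $\sigma/n\le2|\mu|^2/C$, $(a+1/n)/n\le|\mu|^2/C$ and $1/n\le C^{-1/2}$. Also $EV=\|\cov Z+\mu\mu^\top\|_F^2\le(\sigma+|\mu|^2)^2$. By \eqref{eq:sd} and Markov's inequality, with probability at least $1-b$ both
\begin{align*}
\big|U-|\mu|^2\big|&\le\sqrt{2/b}\,\big(2\sqrt{2/C}+4/C\big)|\mu|^2,\\
(\sqrt V+a+1/n)/n&\le\big\{\sqrt{2/b}\,(2/C+C^{-1/2})+1/C\big\}|\mu|^2
\end{align*}
hold. For $C$ large enough they imply \eqref{eq:reject}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ind}}

Let $\cF_t$ be generated by $H_t$ and $A_1^*,\dots,A_{t-1}^*$. Because $\sum_kp_t(k)\phi(t,k)=0$,
\[
E\{I_tY_t\phi(t,A_t^*)\mid\cF_t\}=\sum_kp_t(k)\phi(t,k)\delta(t,k).
\]
Let $B$ be the average of these conditional means over $t$, and let $M=Z-B$. Then $B=(\langle\phi_j,\delta\rangle)_{j\in[d]}$ is the coordinate vector of $\Pi\delta$. Therefore $|B|\le1$, $|EB|=\rho(\cP)$ and $E|B-EB|^2\le h(\cP)^2$. The vector $M$ is a sum of martingale differences, so $EM=0$ and, by Assumption \ref{asu}(b),
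\begin{equation}\label{eq:covM}
\cov M\preceq\frac1{T^2}\sum_{t,k}p_t(k)\phi(t,k)\phi(t,k)^\top=\frac{\II_d}{T}.
\end{equation}
Hence $\|\cov M\|_F\le\sqrt d/T=a$. Under $\cH_0$ we have $EB=0$, and Lemma \ref{lem:U}(i) gives part (i). For $C\ge1$, the condition $n\ge CN(d)$ implies $\rho^2\ge(C/2)(a+h^2+1/n)/n$, and Lemma \ref{lem:U}(ii) gives part (ii). \qed

\section{Technical Details for Section \ref{sec:cpl} on Coupled Randomization}\label{app:cpl}

\subsection{Lemmas}

\begin{lem}\label{lem:w}
The quantities in \eqref{eq:nodes} satisfy $\sum_jw_j=1$, $2\le\Omega\le4D$, and $|\sum_jw_jq_j^r|\le2\cdot4^{-D}$ for every integer $r\ge1$.
\end{lem}

\begin{proof}
The numbers $x_j=\cos\vartheta_j=1-4q_j$ are the roots of the Chebyshev polynomial $Q_D$. It has leading coefficient $2^{D-1}$, and
\[
Q_D(1)=1,\qquad Q_D'(1)=D^2,\qquad Q_D'(x_j)=(-1)^{j-1}D/\sin\vartheta_j .
\]
The $j$th Lagrange basis polynomial for these nodes equals $1/\{(1-x_j)Q_D'(x_j)\}=w_j$ at $x=1$, that is, at $q=0$. So $\sum_jw_jF(q_j)$ is the value at $0$ of the polynomial of degree less than $D$ that interpolates $F$ at the $q_j$. This gives $\sum_jw_j=1$, and $\sum_jw_jq_j^r=0$ for $1\le r<D$.

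The nodes lie in $(0,1/2)$, and $\prod_jq_j=4^{-D}\prod_j(1-x_j)=2\cdot8^{-D}$. For $r\ge D$, the interpolation remainder formula gives
\[
\Big|\sum_jw_jq_j^r\Big|\le\binom rD2^{-(r-D)}\prod_jq_j\le2^D\cdot2\cdot8^{-D}=2\cdot4^{-D}.
\]
Finally, $\Omega\ge2\sum_j|w_j|\ge2$. Since $|w_j|\le1/\{D\sin(\vartheta_j/2)\}$ and $\sqrt{q_j(1-q_j)}\ge\sin(\vartheta_j/2)/2$,
\[
\Omega\le\frac4D\sum_j\frac1{1-x_j}=\frac4D\,\frac{Q_D'(1)}{Q_D(1)}=4D.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:group}
Consider one group in Algorithm \ref{alg}, and let $\mu_t=E(\xi_t\mid A^\circ)$.
\begin{itemize}
\item[(i)] Given $A^\circ$, the members are i.i.d., $E(\xi_t^2\mid A^\circ)\le1$, and $Z=T^{-1/2}(\xi_1,\dots,\xi_T)^\top$ has a decomposition as in Lemma \ref{lem:U} with $a=T^{-1/2}$. The corresponding $v=v(A^\circ)$ satisfies $Ev\le\{h(\cP)^2+\|\theta\|^2\}/4$.
\item[(ii)] $E\{\Omega\mu_t-\theta(t,A_t^\circ)\}^2\le4\cdot16^{-D}$ for every $t\in[T]$.
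\end{itemize}
\end{lem}

\begin{proof}
(i) The members share no draws other than $A^\circ$, so they are conditionally i.i.d. Let $\cF_t$ be generated by $A^\circ$, $J$, $H_t$ and the member's draws for times before $t$. By Assumption \ref{asu}, $E(\xi_t^2\mid\cF_t)\le1$. Averaging over $R_t$ and the fresh draw gives
\begin{equation}\label{eq:cm}
E(\xi_t\mid\cF_t)=\sgn(w_J)\sqrt{q_J(1-q_J)}\;\delta(t,A_t^\circ),
\end{equation}
whose absolute value is at most $|\delta(t,A^\circ_t)|/2\le1$. Let $B$ have coordinates $T^{-1/2}E(\xi_t\mid\cF_t)$, so that $|B|\le1$. Given $A^\circ$, the coordinates of $M=Z-B$ are martingale differences with variance at most $1/T$. Their covariance matrix is thus diagonal, with Frobenius norm at most $T^{-1/2}$.

Unconditionally, $A_t^\circ\sim p_t$ is independent of $H_t$, and $H_t$ has its distribution under the protocol. Hence
\[
Ev\le E|B|^2\le E\|\delta\|^2/4=\{h(\cP)^2+\|\theta\|^2\}/4 .
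\]

(ii) Fix $t$. For $\alpha\in\{0,\dots,K\}^{t-1}$, let $F(\alpha;k)$ be the mean of $\delta(t,k)$ for an individual whose first $t-1$ assignments are $\alpha$. By Assumption \ref{asu}(a), $F$ depends only on $\cP$. Take its Hoeffding decomposition under $p_1\otimes\cdots\otimes p_{t-1}$ \cite[Chapter 8]{odonnell}:
\[
F(\alpha;k)=\sum_{S\subset[t-1]}F_S(\alpha;k).
\]
Here $F_S$ depends on $\alpha$ only through $(\alpha_s)_{s\in S}$ and has mean zero in each of these coordinates. The components are orthogonal, and $F_\emptyset=\theta(t,k)$.

Given $A^\circ$ and $J=j$, the term $F_S(A^*;A^\circ_t)$ averages to zero unless all coordinates in $S$ are copied, which has probability $q_j^{|S|}$. Therefore
\[
E\{\delta(t,A_t^\circ)\mid A^\circ,J=j\}=\sum_Sq_j^{|S|}F_S(A^\circ;A_t^\circ).
\]
By \eqref{eq:cm}, the distribution of $J$, and $\sum_jw_j=1$,
\[
\Omega\mu_t-\theta(t,A_t^\circ)=\sum_{S\ne\emptyset}\Big(\sum_jw_jq_j^{|S|}\Big)F_S(A^\circ;A_t^\circ).
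\]
By orthogonality and Lemma \ref{lem:w}, the mean square is at most $4\cdot16^{-D}E\{F(A^\circ;A_t^\circ)^2\}$. By Jensen's inequality, the last expectation is at most $E\sum_kp_t(k)\delta(t,k)^2\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cpl}}

\textbf{Step 1: Two events of high probability.} Let $\cE_1$ be the event that $|\Omega\mu_t-\theta(t,A_t^\circ)|\le1/n$ for all groups and all $t$. There are at most $nT$ such pairs. By Lemma \ref{lem:group}(ii), Markov's inequality and $2^D\ge4nT/\varepsilon$,
\[
P(\cE_1^c)\le4n^3T\,16^{-D}\le\varepsilon/64 .
\]
Let $x_m=2\sqrt{g/m}$. Let $\cE_2$ be the event that $|\hat\mu_t-\mu_t|\le x_m$ for all $t$ and all side groups, where $m$ is the size of the group. Given $A^\circ$, a batch mean differs from $\mu_t$ by more than $x_m$ with probability at most $1/4$. The median does so only if at least half of the batches do. By Hoeffding's inequality this has probability at most $e^{-g/8}\le2^{-D}$. Hence $P(\cE_2^c)\le\varepsilon/4$.

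\textbf{Step 2: Type I error.} Under $\cH_0$ we have $\theta=0$, so on $\cE_1$ all $|\mu_t|\le1/n\le x_m$. On $\cE_1\cap\cE_2$ it follows that $|\hat\mu_t|\le2x_m$, and no side group causes rejection. For the main group, $\cE_1$ implies $|E(Z\mid A^\circ)|\le1/n$. Conditionally on any $A^\circ$ with this property, Lemma \ref{lem:U}(i) bounds its rejection probability by $\eta/2$. The type I error is at most $\varepsilon/64+\varepsilon/4+\eta/2<\eta$.

\textbf{Step 3: Power from the side groups.} We have $\|\theta\|\ge\rho$, and the right side of \eqref{eq:ncpl} decreases in $\rho$. We may therefore assume $\rho=\|\theta\|$. Since $\rho\le1$, condition \eqref{eq:ncpl} gives $n\ge CD^2$. As $g<16D$, side groups exist, and the largest size $m_*$ exceeds $n/(4D)$. For each side group size $m$, put
\[
y_m=4\Omega x_m,\qquad \gamma_m=\frac1T\sum_{t=1}^TP\{|\theta(t,A_t^\circ)|>y_m\}.
\]
Suppose a side group of size $m$ has $|\theta(t,A_t^\circ)|>y_m$ for some $t$. On $\cE_1\cap\cE_2$ we then have $|\mu_t|>3x_m$ and $|\hat\mu_t|>2x_m$, so the test rejects. The shared levels are independent across groups and times, so such a group exists with probability at least $1-\exp(-G_mT\gamma_m)$. If $G_mT\gamma_m\ge\log(2/b)$ for some $m$, the power is at least $1-b/2-\varepsilon/64-\varepsilon/4>1-b$.

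\textbf{Step 4: Power from the main group.} Otherwise, $G_m\ge n/(4Dm)$ gives $\gamma_m\le4Dm\log(2/b)/(nT)$ for every $m$. By Lemma \ref{lem:w}, $y_m^2=64\Omega^2g/m\le2^{14}D^3/m$. Moreover, $y_{m/2}^2=2y_m^2$ and $y_g=8\Omega>2\ge\max|\theta|$. Splitting the values of $|\theta|$ above $y_{m_*}$ into the intervals $(y_m,y_{m/2}]$, we obtain
\[
\frac1T\sum_tE\big[\theta(t,A_t^\circ)^2\,1\{|\theta(t,A_t^\circ)|>y_{m_*}\}\big]\le\sum_m2y_m^2\gamma_m\le\frac{2^{17}D^5\log(2/b)}{nT}\le\frac{\rho^2}2,
\]
where the last inequality uses \eqref{eq:ncpl}.

For the main group, the independent variables $\theta(t,A_t^\circ)^2\,1\{|\theta(t,A_t^\circ)|\le y_{m_*}\}$ thus have total mean at least $T\rho^2/2$. Each is at most $y_{m_*}^2\le2^{16}D^4/n$. By Chebyshev's inequality and \eqref{eq:ncpl},
\[
P\Big\{\frac1T\sum_t\theta(t,A_t^\circ)^2<\frac{\rho^2}4\Big\}\le\frac{8y_{m_*}^2}{T\rho^2}\le\frac b8 .
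\]
By Lemma \ref{lem:group}(i), $v\le2(h^2+\rho^2)/b$ except with probability $b/8$. Taking $\cE_1$ into account, with probability at least $1-b/2$ the shared sequence of the main group satisfies
\[
|E(Z\mid A^\circ)|\ge\frac{\rho/2-1/n}{\Omega}\ge\frac{\rho}{16D}\qquad\text{and}\qquad v\le\frac{2(h^2+\rho^2)}b .
\]
The inequality $n\ge CD^2N(T)$ gives
\[
\frac{T^{-1/2}+h^2}{n}\le\frac{\rho^2}{CD^2},\qquad\frac{\rho^2}n\le\frac{\rho^2}{CD^2},\qquad\frac1{n^2}\le\frac{\rho^2}{C^2D^4}.
\]
For $C$ large, Lemma \ref{lem:U}(ii) therefore applies conditionally on any such sequence, with error probabilities $(\eta/2,b/2)$. The power is again at least $1-b$.

Finally, let $n=\lceil C'N(T)\log^5(2T/\rho)\rceil$. Since $N(T)\le3/\rho^2$, we have $D\le C\{\log C'+\log(2T/\rho)\}$. Since also $1/(T\rho^2)\le N(T)$, condition \eqref{eq:ncpl} holds once $C'$ is large enough in terms of $(\eta,b)$. \qed

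\section{Technical Details for Section \ref{sec:opt} on Optimality}\label{app:opt}

\subsection{Proof of Theorem \ref{thm:minimax}}

The upper bounds follow from Theorems \ref{thm:ind} and \ref{thm:cpl}; in part (ii), use independent randomization when $d\le T$. We prove the lower bounds one term of \eqref{eq:N} at a time.

If a test meets both error requirements, then the data distribution under any null population and under any mixture of alternatives are at total variation distance $\tv\ge1-\eta-b$. We use $\tv\le\sqrt{\chi^2}/2$, where $\chi^2$ is the chi-squared divergence.

For a function $u$ with $\max|u|\le1$, let $\cP_u$ be the population that is always available and in which $Y_t\in\{-1,1\}$ has conditional mean $u(t,A_t)$, with nothing else observed. If $u\in\cW$, it has $\theta=u$, effect size $\|u\|$ and heterogeneity zero. Its likelihood ratio against the null population $\cP_0$ is $\prod_{i,t}\{1+Y_{it}u(t,A_{it})\}$.

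Let $\psi=(\psi_1,\dots,\psi_r)^\top$. Let $\epsilon,\epsilon'$ be independent and uniform on $\{-1,1\}^r$, and put $u_\epsilon=\rho\,\epsilon^\top\psi/\sqrt r$. Then $\|u_\epsilon\|=\rho$ and $\max|u_\epsilon|\le\kappa\rho\le1$.

\textbf{Step 1: The first term under independent randomization.} For the mixture of the $\cP_{u_\epsilon}$ against $\cP_0$,
\begin{align}
1+\chi^2&=E\prod_t\Big\{1+\sum_kp_t(k)u_\epsilon(t,k)u_{\epsilon'}(t,k)\Big\}^n\le E\exp\{nT\langle u_\epsilon,u_{\epsilon'}\rangle\}\nonumber\\
&=\cosh^r(nT\rho^2/r)\le\exp\{n^2T^2\rho^4/(2r)\}.\label{eq:chi}
\end{align}
Since $r\ge d/2$, it follows that $\nind\ge c\sqrt d/(T\rho^2)$.

\textbf{Step 2: The first term under any scheme.} Use the same mixture, and condition on the draws of the scheme. Let
\[
Q_i=\sum_t\psi(t,A_{it}^*)\psi(t,A_{it}^*)^\top,\qquad Q=\frac{\rho^2}r\sum_iQ_i .
\]
Conditionally, $1+\chi^2\le E\exp(\epsilon^\top Q\epsilon')$. Let $G\sim N(0,\II_r)$. If $\|Q\|_F^2\le1/2$, two applications of $\cosh x\le e^{x^2/2}$ give
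\[
Ee^{\epsilon^\top Q\epsilon'}\le Ee^{|Q\epsilon'|^2/2}=Ee^{G^\top Q\epsilon'}\le Ee^{|QG|^2/2}=\det(\II_r-Q^2)^{-1/2}\le e^{\|Q\|_F^2}.
\]
So the conditional total variation distance is at most $2\|Q\|_F$, a bound that is trivial when $\|Q\|_F^2>1/2$.

Each row of the array follows the protocol, so $Q_i$ is a sum of independent matrices with total mean $T\II_r$. Since $|\psi|^2\le\kappa^2r$,
\[
E\|Q_i\|_F^2\le T^2r+\sum_tE|\psi(t,A_{it}^*)|^4\le T^2r+\kappa^2Tr^2 .
\]
By the triangle inequality, whatever the dependence between rows,
\[
\tv\le2E\|Q\|_F\le2n\rho^2\sqrt{T^2/r+\kappa^2T}.
\]
Hence $\nopt\ge c\sqrt{\min\{d,T\}}/(T\rho^2)$.

\textbf{Step 3: The term $h^2/\rho^2$.} Let $u=\sum_j\psi_j/\sqrt r$, so that $\|u\|=1$ and $\max|u|\le\kappa$. If $h\le\kappa\rho$, the bound follows from $n\ge1$. Otherwise, let $X_1$ record a type $X\in\{-1,1\}$, given which the individual follows $\cP_{Xhu/\kappa}$. If $EX=0$, the population satisfies $\cH_0$. If $EX=\kappa\rho/h$, it has $\theta=\rho u$ and satisfies $\cH_1(\rho,h)$. Given the types, the data have the same distribution in both cases. So under any scheme $1+\chi^2=(1+\kappa^2\rho^2/h^2)^n$, and $\nopt\ge ch^2/\rho^2$.

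\textbf{Step 4: The term $1/\rho$.} Under the alternative, let everyone have a type that follows $\cP_{\rho u}$. Under the null, let each individual instead have, with probability $\kappa\rho/(1+\kappa\rho)$, a second type that follows $\cP_{-u/\kappa}$. The latter population has $\theta=0$. The two data distributions agree unless the second type occurs, so $\tv\le n\kappa\rho$ under any scheme. Hence $\nopt\ge c/\rho$.

Since $\nind\ge\nopt$, Steps 1, 3 and 4 prove part (i), and Steps 2, 3 and 4 prove part (ii). \qed

\subsection{Proof of Theorem \ref{thm:exact}}

Here $a=\sqrt d/T\to\infty$, and $K\ge d/T\to\infty$. By the symmetry of a balanced design, $|\phi(t,k)|^2=d$ for all $(t,k)$. Choose $n$ with $n\rho^2/(\sqrt2a)\to\lambda\in(0,\infty)$, so that $n/a\to\infty$. Because a test may ignore individuals, it suffices to show that the error requirements can eventually be met if $\lambda>z_{1-\eta}+z_{1-b}$, and eventually cannot be met if $\lambda<z_{1-\eta}+z_{1-b}$.

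We use two standard facts about martingale differences $\zeta_j$ with summed conditional variance $W$ \cite[Theorem 2.12 and Corollary 3.1]{hh}. Rosenthal's inequality states that $E(\sum\zeta_j)^4\le C(EW^2+\sum E\zeta_j^4)$. The central limit theorem states that $\sum\zeta_j\to N(0,\varsigma^2)$ in distribution if $W\to\varsigma^2$ in probability for a constant $\varsigma$ and $\sum E\zeta_j^4\to0$.

\textbf{Step 1: Expansion.} Take any sequence of populations with $|Y_t|\le1$, and write $Z=M+B$ as in the proof of Theorem \ref{thm:ind}. Let $\cS=nU/(\sqrt2a)$, and let $\cS_M$ be the same statistic computed from the $M_i$. By \eqref{eq:covM} and $|B|\le1$, the first sum in \eqref{eq:hoeff} has standard deviation at most
\[
4|\mu|/\sqrt n\le2a^{-1/2}(|\mu|^2+a/n).
\]
Replacing $Z_i-\mu$ by $M_i$ in the second sum changes its kernel by a degenerate kernel of $L^2$ norm at most $3$, and so changes that term by $O_P(1/n)$. Thus
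\begin{equation}\label{eq:exp}
\cS=\{1+o_P(1)\}\frac{n\rho(\cP)^2}{\sqrt2a}+\cS_M+o_P(1).
\end{equation}

\textbf{Step 2: Limit of $\cS_M$.} Let $\Gamma=\cov M$. Pass to a subsequence along which $\|\Gamma\|_F/a\to\varsigma\in[0,1]$. We show that $\cS_M\to N(0,\varsigma^2)$ by the martingale argument of \cite{hall}.

Let $\phi_*$ and $\phi_*'$ be the values of $\phi$ at independent uniformly drawn pairs $(t,k)$. For fixed $x\in\RR^d$, Rosenthal's inequality gives
\begin{equation}\label{eq:ros}
E(x^\top M)^4\le C\{|x|^4/T^2+E(x^\top\phi_*)^4/T^3\}.
\end{equation}
Averaging over $x\sim N(0,\II_d)$ shows $E|M|^4\le Cd^2/T^2$. Together with \eqref{eq:covM}, this gives $E(M^\top\Gamma M)^2\le Ca^4$ and $\tr(\Gamma^4)\le a^4/d$. Next, $E(\phi_*^\top\phi_*')^4\le d^2E(\phi_*^\top\phi_*')^2=d^3$. Applying \eqref{eq:ros} first with $x=M_2$ and then with $x=\phi_*'$ yields
\[
E(M_1^\top M_2)^4\le C(d^2/T^4+d^2/T^5+d^3/T^6)\le C(a^4+a^6).
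\]

Now $\cS_M=\sqrt2\{(n-1)a\}^{-1}\sum_j\zeta_j$, where $\zeta_j=M_j^\top\sum_{i<j}M_i$ are martingale differences. They satisfy
\begin{align*}
\sum_jE\zeta_j^4&\le n^2E(M_1^\top M_2)^4+3n^3E(M^\top\Gamma M)^2,\\
W&=\sum_i(n-i)M_i^\top\Gamma M_i+2\sum_{i<l}(n-l)M_i^\top\Gamma M_l .
\end{align*}
The terms of $W$ are uncorrelated. Hence $EW=\binom n2\|\Gamma\|_F^2$ and $\var(W)\le n^3E(M^\top\Gamma M)^2+2n^4\tr(\Gamma^4)$. After division by $(na)^4$, both $\sum_jE\zeta_j^4$ and $\var(W)$ are $O(a^2/n^2+1/n+1/d)=o(1)$. The central limit theorem applies.

\textbf{Step 3: Upper bound.} If $\lambda>z_{1-\eta}+z_{1-b}$, fix $z$ with $z_{1-\eta}<z<\lambda-z_{1-b}$, and reject when $\cS>z$. Let $\Phi$ be the standard normal distribution function. By \eqref{eq:exp} and $\varsigma\le1$, the limiting type I error is at most $1-\Phi(z)<\eta$, and the limiting power is at least $\Phi(\lambda-z)>1-b$. These bounds hold along every sequence of populations and therefore uniformly. So both error requirements are eventually met.

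\textbf{Step 4: Lower bound.} Let $\lambda<\lambda'<z_{1-\eta}+z_{1-b}$ and $\rho'=\rho\sqrt{\lambda'/\lambda}$. Let $u(t,k)=\pm\rho'$, with independent uniform signs for the $p(K+1)$ combinations of period and level. The population $\cP_u$ has heterogeneity zero. Its $\theta$ is $u$ centered over levels, and $\rho(\cP_u)/\rho'\to1$ in probability because $K\to\infty$. So $\cP_u$ satisfies $\cH_1(\rho,h)$ with probability tending to one. Let $\Lambda$ be the likelihood ratio of the mixture against $\cP_0$, and let $E_0$ denote expectation under $\cP_0$. The calculation in \eqref{eq:chi}, with $r=p(K+1)\ge d$, gives $\limsup E_0\Lambda^2\le e^{\lambda'^2}$.

Under $\cP_0$ we have $\Gamma=\II_d/T$. Under $\cP_u$ we have $\Gamma=\II_d/T-T^{-2}\sum_te_te_t^\top$, where $e_t=E\{Y_t\phi(t,A_t)\}$. The vector $e_t/p$ is the coordinate vector of the restriction of $\theta$ to the period containing $t$, so $|e_t|^2\le p\rho'^2$. The subtracted matrix therefore has trace at most $\rho'^2$, and $\varsigma=1$ in both cases. By Steps 1 and 2, $\cS\to N(0,1)$ under $\cP_0$ and $\cS\to N(\lambda',1)$ under the mixture.

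Let $G\sim N(0,1)$ and $R(x)=\exp(\lambda'x-\lambda'^2/2)$. For bounded continuous $F$, expanding the square gives
\begin{align*}
\limsup E_0\{\Lambda-F(\cS)\}^2&\le e^{\lambda'^2}-2E\{R(G)F(G)\}+E\{F(G)^2\}\\
&=E\{R(G)-F(G)\}^2 .
\end{align*}
The right side can be made arbitrarily small. Hence $E_0(\Lambda-y)_+\to E\{R(G)-y\}_+$ for every $y>0$. A test with type I error at most $\eta$ rejects under the mixture with probability at most $E_0(\Lambda-y)_++y\eta$. For $y=R(z_{1-\eta})$, this converges to $\Phi(\lambda'-z_{1-\eta})<1-b$. So the power requirement eventually fails, which proves \eqref{eq:exact}. \qed

\end{document}
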